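# A Note on Hiding a String from Edit Distance Correction Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edit distance correction query returns a string of the target language that is nearest to the queried one. A single query identifies a singleton, and Tîrnăucă used this fact to separate such queries from membership queries in polynomial time. We show that efficient learnability does not extend from singletons to finite languages, even when the size of a language is the total length of its strings. Over any fixed alphabet with at least two letters, we give an explicit set of polynomially many strings that hides one more string of length $n$: finding it takes $2^{n^{\Omega(1/\log\log n)}}$ queries in the worst case. The bound holds for adaptive, randomized learners that know $n$ and all the other strings, and for a teacher that returns every nearest string. The same languages are learnable in polynomial time with prefix corrections, and with edit distance corrections that are never repeated.

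**Keywords:** query learning, correction query, edit distance, lower bound.

## 1 Introduction

A speaker who corrects a learner supplies a well-formed sentence that the learner might never have guessed. *Correction queries* add this kind of help to Angluin's query model [1]. A *prefix correction query* (PCQ) is answered with a shortest completion of the queried string [2], and an *edit distance correction query* (EDCQ) with a nearest string of the language [3]. Kinber [4] considered a variant of the latter in which the teacher never offers the same correction twice.

Tîrnăucă [5] compared these models. She proved that, without a time bound, EDCQs learn the same indexable classes as *membership queries* (MQs). In polynomial time EDCQs are stronger, the separating example being the class of singletons. She also exhibited a class that is efficiently learnable with PCQs but not with EDCQs. That class cannot be learned with EDCQs in any amount of time.

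How far can the singleton example be pushed? It is easy to defeat EDCQs with large languages: if the target is $\Sigma^*\setminus\{w\}$, every query other than $w$ is accepted. The natural test is therefore a language given by a short list of strings. A learner that knows part of the list only needs a query that is closer to an unknown string than to the few known ones. We prove that finding such a query can take more than quasipolynomially many attempts, even when only one string is missing.

The closest earlier results concern the Hamming distance. Prabhu and Woodruff [6] studied the reconstruction of a subset of the hypercube from nearest neighbours, and proved lower bounds for learners with few rounds of adaptivity. With unrestricted adaptivity, quasipolynomially many queries suffice [7]. Our theorem shows that this upper bound has no analogue for arbitrary finite languages under the edit distance. Black and So [8] study reconstruction in more general metric settings. For the edit distance, Mousawi, San Pietro and Zilles [9] show that shuffle ideals with at most two generators cannot be learned even from a stronger, contrastive kind of query. Their argument uses infinite languages and generators of unbounded length. We know of no earlier superpolynomial EDCQ lower bound in terms of the total length of a finite language.

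Our proof borrows two ideas. Hiding one element behind a common core is Angluin's adversary method for MQs [10]. The fact that a set without long approximate arithmetic progressions has holes at every scale underlies [11,12,13], and our Lemmas 2 and 3 adapt it to strings. The main new ingredient is a random Cantor-like string whose letters, with very high probability, no good alignment can steer around those holes.

Section 2 fixes the notation. Section 3 constructs the hidden string. Section 4 derives the lower bound, compares the different types of corrections, and states what remains open.

## 2 Preliminaries

Fix an alphabet $\Sigma$ of size $q\ge2$ that contains $0$ and $1$. Constants may depend on $q$, and $\log$ has base 2. The size of a finite language $L$ is $\sum_{x\in L}(|x|+1)$.

We call the letters other than $0$ *marks*. A string $u$ has $\mu(u)$ marks and $|u|_0$ zeros, and its positions are $1,\dots,|u|$. Intervals are always intervals of integers. When $u$ is fixed, $\mu(I)$ is the number of positions in $I$ at which $u$ has a mark. The interval $I$ may extend beyond the ends of $u$.

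We write $d(u,x)$ for the edit distance with unit-cost insertions, deletions and substitutions, and put $d(u,L)=\min_{x\in L}d(u,x)$. An *alignment* of $u$ and $x$ is an order-preserving partial pairing of their positions. Its cost is the number of unpaired positions in the two strings plus the number of pairs with different letters. The least cost of an alignment is $d(u,x)$ [14]. Replacing some marks with zeros and deleting the others gives

$$d(v,0^g)\le\mu(v)\qquad\text{whenever } |v|_0\le g\le |v|. \tag{1}$$

We also use Hoeffding's inequality [15]: the average of $r$ independent random variables with values in $[0,1]$ exceeds its expectation by more than $\eta$ with probability at most $e^{-2\eta^2r}$.

### 2.1 Learning Models

A learner chooses its queries adaptively, then halts and names the target language $L$. A query $u$ can be answered in the following ways.

- **MQ.** The teacher says whether $u\in L$.
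- **PCQ** [2]. The teacher returns the first $v$, by length and then lexicographically, such that $uv\in L$, or says that there is none.
- **EDCQ** [3]. The teacher says Yes if $u\in L$. Otherwise it returns some $x\in L$ with $d(u,x)=d(u,L)$.
- **Non-repeating EDCQ** [4]. As above, but a correction is a nearest string among those strings of $L$ that have not yet appeared in the dialogue.

As in [5], *MemQ* and *EditCorQ* consist of the indexable classes (enumerations of non-empty languages with uniformly decidable membership) that are learnable with MQs and with EDCQs. *PolPCorQ* and *PolEditCorQ* consist of those learnable with PCQs and with EDCQs in time polynomial in the size of the target.

We prove our lower bound for the *full teacher*, which returns the whole set $\{x\in L\mid d(u,x)=d(u,L)\}$. This teacher can simulate MQs. It can also simulate EDCQs under any tie-breaking rule that depends only on this set and on the dialogue so far.

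## 3 Hiding a String from Edit Distance Corrections

A *comb* is a string of the form
$$0^i\qquad\text{or}\qquad 0^i(a0^g)^m a\,0^j,$$
where $a$ is a mark and $i,g,m,j\ge0$. Thus the marks of a comb are equal and equally spaced. Let $K_n$ be the set of all combs of length at most $2q(n+1)$. It has $O(n^4)$ elements and size $O(n^5)$.

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there is a random string $w\in\{0,1\}^n$ satisfying*
$$\Pr\big[d(u,w)\le d(u,K_n)\big]\le 2^{-n^{c/\log\log n}}\qquad\text{for every } u\in\Sigma^*.$$

The string $w$ will have only $k$ marks. We measure every distance from $u$ against the cost $\mu(u)$ of turning $u$ into zeros. The string $w$ can save at most $k$ on this cost. If some comb saves more, it hides $w$. If none does, we show that the marks of $u$ leave holes at all scales, and then that $w$ almost certainly costs more than $\mu(u)$.

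### 3.1 Combs and Porous Strings

Throughout, $k=2^\kappa$, where the integer $\kappa$ is sufficiently large in terms of $q$. We begin with a count of alignment costs.

**Lemma 1.** *Let $x$ have exactly $k$ marks. Then $d(u,x)\ge\mu(u)-k$ for every $u$. Moreover, in any alignment of $u$ and $x$ of cost at most $\mu(u)$:*

*(a) at most $k$ positions of $x$ are unpaired;*

*(b) at most $k$ zeros of $u$ are not paired with a zero;*

*(c) at least $k/2$ marks of $x$ are paired with marks of $u$.*

*Proof.* Consider any alignment. Let $\alpha$ be the number of pairs of equal marks and $\beta$ the number of pairs of marks, so that $\alpha\le\beta\le k$. Let $e$ be the number of unpaired positions of $x$ plus the number of zeros of $u$ not paired with a zero. The cost of the alignment is $\mu(u)-\alpha+e$, which proves the first claim.

If the cost is at most $\mu(u)$, then $e\le\alpha\le k$, giving (a) and (b). A mark of $x$ not paired with a mark is either unpaired or paired with a zero of $u$. Hence $k-\beta\le e\le\beta$, giving (c). □

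Call $u$ *porous* if $d(u,x)\ge\mu(u)-k$ for every comb $x$. Put
$$\delta=\frac1{36q},\qquad B=k^6,\qquad \rho=k^{-4}.$$
An interval $I$ is *light* if $\mu(I)<\rho|I|$.

**Lemma 2.** *Let $u$ be porous. If an interval $I$ is divided into $B$ consecutive cells of equal length, then at least $\delta B$ of the cells are light.*

*Proof.* Let the cells have length $t$, and suppose that fewer than $\delta B$ are light. We construct a comb that contradicts porosity.

Group the cells into consecutive *blocks* of $8k^4$ cells each. A block is *rich* if at least half of its cells are not light. A rich block contains at least $4t$ marks, and at most a fraction $2\delta$ of the blocks are not rich.

Call a point of $I$ *safe* if its cell is not light and its block lies between two adjacent rich blocks. A safe point has marks on both sides, so it is a position of $u$. Every unsafe point lies in a light cell, in a block adjacent to a non-rich block, or in one of the two end blocks. The number $U$ of unsafe points therefore satisfies
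$$U\le\delta|I|+4\delta|I|+16k^4t\le6\delta|I|=\frac{|I|}{6q}.$$

Number the marks of $u$ from left to right. Call a position *counted* if it holds a zero or an even-numbered mark. If a factor $f$ of $u$ has exactly $g$ counted positions, then
$$|f|_0+\lfloor\mu(f)/2\rfloor\le g\le|f|-\lfloor\mu(f)/2\rfloor. \tag{2}$$
In particular, $g\ge(|f|-1)/2$. The positions of $u$ in $I$ form a factor of length at least $|I|-U$. Thus at least $(|I|-3U-1)/2\ge|I|/3$ positions are both counted and safe.

Give each counted position in $I$ weight $1/q$ if it is safe, and weight $-1$ otherwise. The total weight is at least $|I|/(6q)$. Now let $g=16k^4t$, the length of two blocks. Split the counted positions of $I$ into $g$ classes according to their left-to-right rank modulo $g$. One class $c_1<\dots<c_m$ has weight at least
$$\frac{|I|}{6qg}=\frac{k^2}{96q}>k. \tag{3}$$

If $c_i$ is safe, let $z_i$ be an occurrence of a mark in its cell. Otherwise let $z_i$ be the empty string, placed immediately after position $c_i$. Since $c_{i+1}-c_i\ge g$, this defines a factorization
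$$u=v_0z_1v_1\cdots z_mv_m .$$

We claim that $|v_i|_0\le g\le|v_i|$ for $0<i<m$. The factor $f$ occupying $(c_i,c_{i+1}]$ has exactly $g$ counted positions. If $c_i$ and $c_{i+1}$ are both unsafe, then $v_i=f$ and the claim follows from (2). Otherwise $f$ contains a whole rich block, because it is at least two blocks long. Then (2) gives $|f|_0\le g-2t$ and $|f|\ge g+2t$. Since $v_i$ is obtained from $f$ by moving each end by at most $t$ positions, the claim follows again.

Let $a$ be the most frequent mark among the $z_i$, and consider the comb
$$x=0^{|v_0|}(a0^g)^{m-1}a\,0^{|v_m|}.$$
Apply (1) to every $v_i$, and turn every $z_i$ into $a$. This gives
$$d(u,x)\le\mu(u)-\#\{i\mid z_i=a\}+\#\{i\mid c_i\text{ is unsafe}\}.$$
At least a fraction $1/q$ of the safe $c_i$ have $z_i=a$. By (3), $d(u,x)<\mu(u)-k$, a contradiction. □

Iterating Lemma 2 yields two density bounds. The first is weak, but holds everywhere.

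**Lemma 3.** *Let $u$ be porous and let $s\ge0$ be an integer. Every interval $I$ of length at least $B^s$ satisfies*
$$\mu(I)\le2\big((1-\delta)^s+\rho/\delta\big)|I|.$$

*Proof.* Let $D_s$ be the maximum of $\mu(I)/|I|$ over the intervals of length $B^s$. We have $D_0\le1$, and Lemma 2 gives $D_{s+1}\le(1-\delta)D_s+\rho$. Hence $D_s\le(1-\delta)^s+\rho/\delta$. A longer interval $I$ is covered by intervals of length $B^s$ whose total length is at most $2|I|$. □

The second bound is much stronger, but holds only around most points. Fix a constant integer $s_0$ with $(1-\delta)^{s_0}\le1/20$. Given an integer $t_0\ge1$, call an integer $p$ *clear* if
$$\mu([p-t,p+t])\le t/k^3\qquad\text{for all integers } 1\le t\le t_0 .$$

**Lemma 4.** *Let $u$ be porous. In any interval whose length is a multiple of $kt_0B^{s_0}$, at least nine tenths of the points are clear.*

*Proof.* It suffices to treat an interval of length exactly $kt_0B^{s_0}$. Divide it into $B$ equal cells, set the light ones aside, and repeat inside each remaining cell, for $s_0$ rounds in all. The cells set aside are disjoint and have length at least $kt_0$. By Lemma 2 they cover all but a fraction $1/20$ of the interval.

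Let $Q$ be one of these cells. At most $2t_0\le2|Q|/k$ of its points $p$ have $[p-t_0,p+t_0]\not\subseteq Q$. Each other point of $Q$ that is not clear lies in an interval $W=[p-t,p+t]\subseteq Q$ with $|W|\le3t<3k^3\mu(W)$. Among these intervals take a minimal subfamily with the same union. It covers no point more than twice, so the union has at most $6k^3\mu(Q)<6|Q|/k$ points.

The overall fraction of points that are not clear is thus at most $1/20+8/k\le1/10$. □

### 3.2 The Hidden String

The marks of $w$ will form nested random clusters at scales $\ell_0<\dots<\ell_J$. An alignment can use the marks of $u$ to move clusters relative to one another. We choose the ratios between scales so that each cluster can move by only a small fraction of its width. At the large scales we have only Lemma 3, and the ratio must be small. At the small scales Lemma 4 allows the ratio $k$. This keeps the number of levels, and hence the number of marks, low enough.

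Let $r$ be the power of two with $\kappa^4\le r<2\kappa^4$. Define
$$b=r^{4(6s_0+2)},\qquad s=\Big\lceil\frac2\delta\ln b\Big\rceil,\qquad J_0=6s,\qquad J_1=\Big\lceil\frac{\kappa}{4\log r}\Big\rceil,\qquad J=J_0+J_1,$$
and
$$\ell_h=\begin{cases}k^{h+2},&0\le h\le J_0,\\ b\,\ell_{h-1},&J_0<h\le J.\end{cases}$$
From now on, clear points are defined using $t_0=2\ell_{J_0}$.

Observe that $b=\kappa^{O(1)}$, $J_0=O(\log\kappa)$ and $k^{1/4}\le r^{J_1}\le rk^{1/4}$. For large $\kappa$ we obtain the following properties.

- **(P1)** $J\le\kappa$ and $r^J\le\sqrt k$. For the second inequality, note that $r^{J_0+1}=2^{O(\log^2\kappa)}$.
- **(P2)** $\ell_J$ is a multiple of $kt_0B^{s_0}=2k^{6s_0+1}\ell_{J_0}$. Indeed, $\ell_J/\ell_{J_0}=b^{J_1}$ is a power of two and is at least $k^{6s_0+2}$.
- **(P3)** $\ell_{J_0}\ge B^s$, $\ \kappa^4\le b\le k$, and $(1-\delta)^s+\rho/\delta\le2/b^2$.
- **(P4)** $k+2\ell_J\le2^{C\kappa\log\kappa}$ for a constant $C\ge1$, since $\log\ell_J=(J_0+2)\kappa+J_1\log b=O(\kappa\log\kappa)$.

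Given a large $n$, choose
$$\kappa=\Big\lfloor\frac{\log n}{C\log\log n}\Big\rfloor .$$
With $c=1/(3C)$, this choice and (P4) give
$$n\ge k+2\ell_J,\qquad \log n=O(\kappa\log\kappa),\qquad \sqrt k\ge n^{c/\log\log n}. \tag{4}$$

Take $R=k/r^J$ complete $r$-ary trees of height $J$, with leaves at height $0$. By (P1), $R$ is an integer and $R\ge\sqrt k$. The trees have $k$ leaves in total. Label each edge from a node of height $h\ge1$ to a child with an independent uniform element of $\{0,\dots,\ell_h-1\}$. The *address* of a node is the sum of the labels on the path to it from its root. Every address is less than $2\ell_J\le n-k$.

To form $w$, start with $0^{n-k}$. For each leaf, of address $i$ say, insert a $1$ after the $i$-th zero, or at the beginning if $i=0$. Leaves with the same address give consecutive ones, in some fixed order. The string $w$ has length $n$ and exactly $k$ marks.

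### 3.3 Aligning the Hidden String with a Query

**Proposition 1.** *If $u$ is porous and $|u|<q(n+1)$, then $\Pr[d(u,w)\le\mu(u)]\le2^{-R}$.*

*Proof.* **A potential function.** Let $X_0,\dots,X_J$ be independent, with $X_h$ uniform on $\{0,\dots,\ell_h-1\}$. For an integer $y$, define
$$F_h(y)=\Pr[\,y+X_h+\dots+X_0\text{ is not clear}\,].$$
These functions depend on $u$ but not on $w$. They satisfy
$$F_h(y)=\mathbb E\,F_{h-1}(y+X_h)\quad(h\ge1),\qquad |F_h(y)-F_h(y')|\le\frac{|y-y'|}{\ell_h},\qquad F_J(y)\le\frac1{10}. \tag{5}$$
The first relation follows from the definition. The second holds because $y+X_h$ and $y'+X_h$ have total variation distance at most $|y-y'|/\ell_h$. For the third, condition on $X_0,\dots,X_{J-1}$ and apply Lemma 4 and (P2).

Suppose that $h\le J_0$ and $F_h(y)<1$. Then there is a clear point $p\in[y,y+2\ell_h]$. Taking $t=2\ell_h\le t_0$ in the definition of a clear point gives
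$$\mu([y,y+2\ell_h])\le2\ell_h/k^3. \tag{6}$$
For $h=0$ the right-hand side is less than $1$. Consequently,
$$F_0(y)=1\quad\text{whenever } u \text{ has a mark at } y. \tag{7}$$
We also have, for every $1\le h\le J$,
$$F_h(y)<1\quad\Longrightarrow\quad\mu\big((y,y+2\ell_h]\big)\le 8\ell_{h-1}/b. \tag{8}$$
For $h\le J_0$ this follows from (6) and $b\le k$. For $h>J_0$, Lemma 3 and (P3) bound the number of marks by $8\ell_h/b^2=8\ell_{h-1}/b$.

**Typical trees.** Put $\eta=1/(20\kappa)$. Call a tree *typical* if, at each of its inner nodes, the outgoing labels $\xi_1,\dots,\xi_r$ satisfy
$$\frac1r\sum_{i=1}^rF_{h-1}(y+\xi_i)\le F_h(y)+\eta\qquad\text{for all } y\in\{0,\dots,|u|\}, \tag{9}$$
where $h$ is the height of the node. By (5), Hoeffding's inequality and a union bound, a given tree is atypical with probability at most
$$k\,q(n+1)\,e^{-\kappa^2/200}.$$
By (4), this is at most $2^{-20}$ for large $n$. The trees are independent. Hence the probability that at least $R/10$ of them are atypical is at most $2^R\cdot2^{-20R/10}=2^{-R}$.

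It remains to prove that $d(u,w)>\mu(u)$ whenever fewer than $R/10$ trees are atypical. Fix such a choice of labels, and suppose that some alignment of $u$ and $w$ costs at most $\mu(u)$.

**Locating the nodes in $u$.** For a leaf $v$, let $\pi(v)$ be the position of its $1$ in $w$. For an inner node $v$ of address $i$, let $\pi(v)$ be the position of the $i$-th zero of $w$, or $0$ if $i=0$. Let $y_v$ be the partner in $u$ of the last paired position of $w$ that is at most $\pi(v)$. If there is no such position, put $y_v=0$.

Let $v$ have height $h\ge1$, and let $v'$ be a child of $v$ along an edge labelled $\xi$. Then $\pi(v)\le\pi(v')$, and the interval $(\pi(v),\pi(v')]$ contains exactly $\xi$ zeros of $w$. Its paired positions are exactly the partners of the paired positions of $Y=(y_v,y_{v'}]$. By Lemma 1(a), $|Y|\ge\xi-k$. By Lemma 1(b), $Y$ contains at most $\xi+k$ zeros of $u$. Therefore
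$$|y_{v'}-y_v-\xi|\le k+\mu(Y).$$

Assume that $F_h(y_v)<1$. If $|Y|\ge2\ell_h$, then by (8) the first $2\ell_h$ positions of $Y$ would contain at least $3\ell_h/2>\xi+k$ zeros, which is impossible. So $Y\subseteq(y_v,y_v+2\ell_h]$. Using (8) again, together with $\ell_{h-1}\ge k^2$ and $b\ge\kappa^4$, we obtain
$$|y_{v'}-y_v-\xi|\le\Big(\frac1k+\frac8b\Big)\ell_{h-1}\le\eta\,\ell_{h-1}. \tag{10}$$

**Counting paired marks.** Let $v$ be a node of height $h\ge1$ in a typical tree, with children $v_1,\dots,v_r$. Then
$$\frac1r\sum_{i=1}^rF_{h-1}(y_{v_i})\le F_h(y_v)+2\eta .$$
This is trivial if $F_h(y_v)=1$. Otherwise it follows from (10), the second relation in (5), and (9). Note that (9) holds for all $y$ at once, so it does not matter that $y_v$ depends on the labels and on the alignment.

Apply this inequality level by level from the root. By (5) and (P1), the average of $F_0(y_v)$ over the leaves of a typical tree is at most $1/10+2\eta J\le1/5$.

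If the $1$ of a leaf $v$ is paired with a mark, that mark is at position $y_v$, and $F_0(y_v)=1$ by (7). So this happens for at most a fifth of the leaves of each typical tree. The atypical trees have fewer than $k/10$ leaves. Altogether, at most $3k/10$ marks of $w$ are paired with marks of $u$. This contradicts Lemma 1(c). □

*Proof of Theorem 1.* Take the string $w$ of Section 3.2 and fix $u$. There are three cases.

If $|u|\ge q(n+1)$, some letter $a$ occurs at least $n+1$ times in $u$. Then $a^{n+1}\in K_n$, and
$$d(u,a^{n+1})=|u|-n-1<d(u,w).$$

If $|u|<q(n+1)$ and $u$ is not porous, some comb $x$ has $d(u,x)<\mu(u)-k$. In particular $|x|<2|u|$, so $x\in K_n$. Lemma 1 gives $d(u,x)<d(u,w)$.

Finally, if $|u|<q(n+1)$ and $u$ is porous, then $d(u,K_n)\le d(u,0^{|u|})\le\mu(u)$. By Proposition 1, the event $d(u,w)\le d(u,K_n)$ has probability at most $2^{-R}\le2^{-\sqrt k}$. The theorem now follows from (4). □

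## 4 Polynomial Time Learning of Finite Languages

Consider the classes
$$\mathcal H_n=\{K_n\cup\{w\}\mid w\in\Sigma^n\setminus K_n\},\qquad \mathcal H=\bigcup_{n\ge1}\mathcal H_n .$$
The class $\mathcal H$ is indexable, each language being named by its only string that is not a comb. All languages of $\mathcal H_n$ have the same number of strings of each length, and their size is $O(n^5)$.

### 4.1 Learning with EDCQs

**Theorem 2.** *For each fixed alphabet with at least two letters there is a constant $c'>0$ such that the following holds for all sufficiently large $n$. Suppose that a learner, possibly randomized and given $n$, asks the full teacher at most $T$ queries and identifies each language of $\mathcal H_n$ with probability at least $1/2$. Then*
$$T\ge2^{n^{c'/\log\log n}}.$$

*Proof.* Draw $w$ as in Theorem 1, and let $\varepsilon$ be the probability bound given there. Taking $u=x$ in that theorem shows that $\Pr[w=x]\le\varepsilon$ for every string $x$. Hence $\Pr[w\in K_n]\le|K_n|\varepsilon\le1/2$ for large $n$. On the random target $K_n\cup\{w\}$, the learner therefore names $w$ within $T$ queries with probability at least $1/4$.

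Now fix the learner's random choices. Run it for at most $T$ queries with the full teacher for $K_n$. The queries of this run, and its output if there is one, do not depend on $w$. If $d(u,w)>d(u,K_n)$ for each of these queries $u$, the run on $K_n\cup\{w\}$ is identical. So the learner names $w$ within $T$ queries with probability at most $T\varepsilon+\varepsilon$.

Averaging over the learner's choices gives $(T+1)\varepsilon\ge1/4$. The result follows with $c'=c/2$. □

In terms of the size $N$ of the target, the bound is $2^{N^{\Omega(1/\log\log N)}}$. This exceeds every quasipolynomial in $N$.

**Corollary 1.** *Over a fixed alphabet with at least two letters, finite languages cannot be learned with a number of EDCQs that is quasipolynomial in their size. This remains true if the learner is told how many strings of each length the target contains.*

### 4.2 Learning with Other Queries

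The difficulty disappears if we remove the time bound or change the type of correction.

**Proposition 2.** *The class $\mathcal H$ belongs to MemQ and to PolPCorQ. It is also learnable in polynomial time with non-repeating EDCQs.*

*Proof.* With MQs, ask $0^j$ for $j=1,2,\dots$. The first negative answer occurs at $j=2q(n+1)+1$ and reveals $n$. Then test all strings of length $n$.

A PCQ tells us whether the queried string belongs to $L$, and whether it is a prefix of a string of $L$. A depth-first search therefore reconstructs the prefix tree of any finite language of size $N$ with at most $qN+1$ queries, in polynomial time.

With non-repeating EDCQs, ask $0^j$ for increasing $j$ until a correction is returned. Repeat that last query until some correction is not a comb. Each correction is a new element of the target, so the hidden string appears among the first $|K_n|+1$ corrections. □

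### 4.3 The Global Picture

Since *EditCorQ* $=$ *MemQ* [5, Theorem 2], we have proved that
$$\mathcal H\in(\mathit{EditCorQ}\cap\mathit{PolPCorQ})\setminus\mathit{PolEditCorQ}.$$
Thus the separation in [5, Proposition 3] already occurs among classes that EDCQs can learn, and it is witnessed by explicitly listed finite languages. The same example limits the advantage of EDCQs found in [5, Proposition 2]. A string standing alone is found with one query, whereas in the presence of $K_n$ finding it can take $2^{n^{\Omega(1/\log\log n)}}$ queries.

Tîrnăucă [5] asked whether Kinber's rule against repeated corrections is necessary for learning pattern languages. We do not address that class. Our results do show that the rule cannot be dropped in general: on $\mathcal H$, dropping it turns a polynomial-time problem into one that needs more than quasipolynomially many queries.

We leave two quantitative questions open. Exhaustive search learns $\mathcal H_n$ with $q^n$ queries, and we do not know whether some family of finite languages of polynomial size requires $2^{n^{\Omega(1)}}$, or even $2^{\Omega(n)}$, queries. Nor do we know whether a constant number of strings can play the role of $K_n$.

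## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
2. Becerra-Bonache, L., Dediu, A.H., Tîrnăucă, C.: Learning DFA from correction and equivalence queries. In: ICGI 2006. LNCS, vol. 4201, pp. 281–292. Springer (2006)
3. Becerra-Bonache, L., de la Higuera, C., Janodet, J.-C., Tantini, F.: Learning balls of strings from edit corrections. Journal of Machine Learning Research 9, 1841–1870 (2008)
4. Kinber, E.: On learning regular expressions and patterns via membership and correction queries. In: ICGI 2008. LNCS, vol. 5278. Springer (2008)
5. Tîrnăucă, C.: A note on the relationship between different types of correction queries. In: ICGI 2008. LNCS, vol. 5278. Springer (2008)
6. Prabhu, M., Woodruff, D.P.: Learning multiple secrets in Mastermind. In: ICML 2024 (2024)
7. Quasipolynomial set reconstruction from nearest-neighbor queries. Preprint, arXiv:2612.13902 (2026)
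8. Black, H., So, G.: Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352 (2026)
9. Mousawi, S.M., San Pietro, P., Zilles, S.: Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820 (2026)
10. Angluin, D.: Queries and concept learning. Machine Learning 2(4), 319–342 (1988)
11. Dumitrescu, A.: Approximate Euclidean Ramsey theorems. Journal of Computational Geometry 2(1) (2011)
12. Fraser, J.M., Shmerkin, P., Yavicoli, A.: Improved bounds on the dimensions of sets that avoid approximate arithmetic progressions. arXiv:1910.10074 (2019)
13. Karamanlis, M., Kravaris, C.: Metric embeddings of cubes into dense subsets of cubes. arXiv:2603.04644 (2026)
14. Wagner, R.A., Fischer, M.J.: The string-to-string correction problem. Journal of the ACM 21(1), 168–173 (1974)
15. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58(301), 13–30 (1963)
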